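# Scheduling jobs of arbitrary lengths with random bipartite incompatibility graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on a fixed number $m\ge3$ of machines, where jobs adjacent in a bipartite graph may not share a machine. The problem is very hard to approximate, but Pikies and Furmańczyk obtained ratio 2 for unit jobs on uniform machines when the graph is random. We ask whether a random graph still helps if the processing times and speeds are arbitrary and may depend on the graph.

The answer changes twice as the average degree $d=np$ of $G_{n,n,p}$ grows. For $d\le1+(\ln n/n)^{1/3}$ there is an FPTAS. Let $\tau=1/3,\ 2/3,\ 1$ for $m=3$, $m=4$, $m\ge5$, respectively. For $1+n^{-1/3+\delta}\le d\le n^{\tau-\delta}$, with $\delta>0$ fixed and $p$ efficiently computable, no constant ratio is possible unless NP = RP. For $m\le4$ and $d\ge22n^\tau(\ln n)^{1/3}$ there is an $m$-approximation, and for $p=\Omega(1)$ there is a PTAS for every fixed $m$. These algorithms work on unrelated machines, and their guarantees hold asymptotically almost surely over the graph.

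On uniform machines we also find the best exponent of $\sum p_j$ in the ratio, under the same assumptions. It is $1/2$ in the part of the hard range with $d\le n^{1/3-\delta}$, and $1/3$ in the part with $d\ge22(n\ln n)^{1/3}$.

## 1 Introduction

Suppose that a data center runs recurring jobs for two competing companies. Certain pairs of jobs, one from each company, touch related confidential data and must be kept on different servers. The list of these pairs rarely changes and shows no pattern, so we may treat it as random. The lengths of the jobs change every day, and we have no model for them. We would like a scheduler that is good for this one list of conflicts, whatever the workload.

Formally, we are given machines $M_1,\dots,M_m$ and a bipartite graph $G$ with sides $A$ and $B$, whose vertices are the jobs. A *schedule* is a proper coloring $\sigma:A\cup B\to[m]$. Its makespan $C_{\max}$ is the largest total processing time on a machine, and $C^*_{\max}$ is the optimum. The number $m\ge3$ is fixed. There are two machine environments.

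- On *uniform* machines ($Qm$) the input contains positive integer requirements $p_j$ and speeds $s_1\ge\dots\ge s_m$. Job $j$ takes time $p_j/s_i$ on $M_i$. We write $P=\sum p_j$.
- On *unrelated* machines ($Rm$) job $j$ takes an arbitrary positive integer time $p_{i,j}$ on $M_i$, and $p_{\max}$ is the largest of these times. After scaling, this includes the uniform case.

In the random graph $G_{n,n,p}$ we have $|A|=|B|=n$, and each pair in $A\times B$ is an edge independently with probability $p=p(n)$. We put
$$d=np,\qquad \tau=\min\{m-2,3\}/3 .$$
An event holds *a.a.s.* if its probability tends to 1. An algorithm is *a.a.s. $\rho$-approximate* if a.a.s. the graph is such that, **for all** processing times and speeds, the algorithm returns in polynomial time a schedule with $C_{\max}\le\rho\, C^*_{\max}$. Approximation schemes are understood in the same way. In all hardness statements $p(n)$ is a rational number computable in time polynomial in $n$.

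Pikies and Furmańczyk [1] studied arbitrary jobs with arbitrary bipartite graphs, and unit jobs with random ones. We ask for which $p$ the randomness of the graph alone makes the problem approximable. The table gives the answer, for any fixed $\delta>0$.

| Average degree | Machines | Uniform | Unrelated |
|---|---|---|---|
| $d\le1+(\ln n/n)^{1/3}$ | $m\ge3$ | FPTAS | FPTAS |
| $1+n^{-1/3+\delta}\le d\le n^{1/3-\delta}$ | $m\ge3$ | exponent $1/2$ | inapproximable |
| $22(n\ln n)^{1/3}\le d\le n^{\tau-\delta}$ | $m\ge4$ | exponent $1/3$ | inapproximable |
| $d\ge22n^{\tau}(\ln n)^{1/3}$ | $m=3,4$ | ratio $m$ | ratio $m$ |
| $d=\Omega(n)$ | $m\ge3$ | PTAS | PTAS |

"Exponent $\theta$" means that ratio $O(P^\theta)$ is achievable, and that ratio $O(P^{\theta-\epsilon})$ for any $\epsilon>0$ would imply NP = RP. "Inapproximable" means that ratio $O(n^bp_{\max}^{1-\epsilon})$ for any $b,\epsilon>0$ would imply NP = RP. For $m\ge5$ the third row extends to all $d=o(n)$ under the randomized Exponential Time Hypothesis, so the last row cannot then be extended to any $p=o(1)$.

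Section 2 reviews earlier results. Section 3 shows that schedules in which only two machines serve both sides are easy to optimize, and finds densities at which no other schedules exist. Section 4 contains the hardness construction and the results for uniform machines. Section 5 treats unrelated machines, and Section 6 lists open problems. Two probabilistic calculations are in the appendix.

## 2 Related Work

Scheduling with an incompatibility graph was introduced by Bodlaender, Jansen and Woeginger [2]. For bipartite graphs and at least three identical machines, they showed that the best ratio is 2 unless P = NP. Uniform machines were later studied with bipartite graphs of small degree [3] and with complete multipartite graphs [4].

The closest work is [1]. For arbitrary bipartite graphs it gives a $\sqrt P$-approximation on uniform machines and an FPTAS on two unrelated machines. For $m\ge3$, and unless P = NP, it excludes ratio $O(P^{1/2-\epsilon})$ on uniform machines, even with unit jobs, and ratio $O(n^bp_{\max}^{1-\epsilon})$ on unrelated machines. It also gives an a.a.s. 2-approximation for unit jobs with $G_{n,n,p}$ on uniform machines. We know of no earlier approximation results specific to random incompatibility graphs with arbitrary processing times.

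Hardness on partly random inputs is known for other problems. Bennett, Reichman and Shinkar [5] consider random subgraphs of worst-case graphs. Dreier and Rossmanith [6] consider first-order model checking on random graphs with adversarially colored vertices. David and Feige [7] and Feige and Grinberg [8] let an adversary plant a solution in a random graph by changing its edges. From the last two papers we take the idea of hiding a small sparse worst-case instance in a random graph. In our model the adversary changes no edges, and the instance has to stay hidden almost down to the critical window.

Our gadget is a variant of the usual reductions to list 3-coloring of bipartite graphs (cf. [2, 9]). As in [1], widely separated speeds enforce the lists. The FPTAS applies standard dynamic programming [2, 10] to a structural theorem of Do, Erde, Kang and Missethan [11]. The PTAS rounds a linear program as Potts [12] does. Enumerating the colors of logarithmically many vertices of a dense graph goes back to Edwards [13]; here a dual solution of the program selects these vertices.

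## 3 Auxiliary observations

**Definition 1.** A machine, or color, is *mixed* in a schedule if it receives jobs from both $A$ and $B$. A schedule is *simple* if at most two machines are mixed. The *cost* of a schedule is the sum of the processing times of all jobs.

The cost always lies between $C_{\max}$ and $mC_{\max}$.

**Lemma 2.** *For every bipartite graph, a simple schedule of minimum cost on $m$ unrelated machines can be found in polynomial time.*

*Proof.* Try every choice of two machines that may be mixed, say $M_1$ and $M_2$, and every way to reserve each other machine for one side. Let $q_j$ be the least time of job $j$ on a machine reserved for its side. If there is no such machine, let $q_j$ exceed the sum of all processing times. This value is never paid in an optimum, because $G$ is 2-colorable.

Form a graph on the pairs $(j,i)$ with $i\in\{1,2\}$. Join $(j,1)$ to $(j,2)$, and join $(j,i)$ to $(j',i)$ whenever $jj'\in E(G)$. This graph is bipartite, with one side $(A\times\{1\})\cup(B\times\{2\})$. Its independent sets are exactly the proper partial assignments to $M_1$ and $M_2$.

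Give $(j,i)$ weight $q_j-p_{i,j}$. The cheapest completion of an independent set of weight $w$ costs $\sum_jq_j-w$. A maximum weight independent set of a bipartite graph is found by a minimum cut. ∎

Throughout, let $t=\lceil3\ln n/p\rceil$.

**Lemma 3.** *A.a.s. no independent set of $G_{n,n,p}$ has $t$ vertices on each side.*

*Proof.* The probability that there is one is at most $n^{2t}e^{-pt^2}\le n^{-t}$. ∎

**Lemma 4.** *Let $r\in\{3,4\}$ and $d^3\ge10^4n^{r-2}\ln n$. Then a.a.s. every proper $r$-coloring of $G_{n,n,p}$ has at most two mixed colors.*

*Proof.* Adding edges preserves the property, so we may assume $d^3=10^4n^{r-2}\ln n$. Let $A_i$ and $B_i$ be the vertices of color $i$ on the two sides. By Lemma 3, for each $i$ one of these sets has fewer than $t$ vertices. Two such small sets lie on the same side, so by symmetry we may assume
$$|A_2|+|A_3|<2t. \tag{1}$$

Let $r=4$, so that $np^3=10^4\ln n$. A.a.s. every three vertices on one side have a common neighbor, since $2n^3e^{-np^3}=o(1)$. By the Chernoff bound, a.a.s. every two vertices on one side have at least $np^2/2>2t$ common neighbors.

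Suppose that three colors are mixed. On either side, pick a vertex of each of these colors. Their common neighbor has the fourth color, so all four colors are mixed. Now pick a vertex of $B_1$ and a vertex of $B_4$. All their common neighbors lie in $A_2\cup A_3$, contradicting (1).

The case $r=3$ is proved in the appendix. ∎

Since $22^3>10^4$, the lemma applies whenever $d\ge22n^{(r-2)/3}(\ln n)^{1/3}$.

## 4 Uniform Machines

We begin with the component to be hidden in the random graph. Let $\varphi$ be a CNF formula with at most three literals per clause and at most three occurrences of each variable. Let $k$ be the total number of its variables and clauses. Satisfiability of such formulas is NP-complete, by a reduction from 3-SAT of linear size [14].

For an integer $L\ge1$ put $\ell=2L+3$. We construct a graph $H=H(\varphi,L)$ with a list of allowed colors at each vertex.

- Each variable is a vertex with list $\{1,2\}$. Color 1 means true and color 2 means false.
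- Each clause with $a$ literals is a vertex with list $\{1,\dots,a\}$.
- If the $i$-th literal of clause $z$ uses variable $x$, add a path $z,u_1,\dots,u_\ell,x$. Choose colors $c_0,\dots,c_\ell$, with consecutive ones distinct, as follows: $c_0=i$; $c_1,\dots,c_{\ell-2}\in\{1,2\}$; $c_{\ell-1}=3$; and $c_\ell$ is the color of $x$ that makes the literal false. Give $u_q$ the list $\{c_{q-1},c_q\}$.
- To each vertex with list $\{2,3\}$ attach a leaf with list $\{1\}$. To each vertex with list $\{1,3\}$ attach a vertex with list $\{1,2\}$, which has its own leaf with list $\{1\}$. Then replace the lists $\{2,3\}$ and $\{1,3\}$ by $\{1,2,3\}$.

The graph $H$ is bipartite, with all variables and clauses on one side. It has maximum degree at most 3 and $h=O(kL)$ vertices. Every final list has the form $\{1,\dots,\mu(v)\}$ with $\mu(v)\le3$.

**Lemma 5.** *$H$ has a proper coloring from its lists if and only if $\varphi$ is satisfiable.*

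*Proof.* The attached vertices forbid exactly the colors added in the last step, so we may argue with the original lists. If a clause has color $i$, then on its $i$-th path $u_q$ is forced to have color $c_q$ for $q=1,\dots,\ell$. The variable therefore avoids $c_\ell$, and the literal is true.

Conversely, take a satisfying assignment and color each clause with the index of a true literal. On the path of that literal give $u_q$ color $c_q$. On the other paths give $u_q$ color $c_{q-1}$. On those paths $u_1$ differs from the clause, and $u_\ell$ has color 3, so it differs from the variable. ∎

For the next two lemmas fix $0<\delta\le1/10$, and suppose that
$$d\ge1+n^{-1/3+\delta},\qquad k\le n^{\delta/4},\qquad \eta=\min\{1,d-1\},\qquad L=\lceil(\ln n)^2/\eta\rceil. \tag{2}$$
Sample $G=G_{n,n,p}$. Independently, choose a uniformly random injection $\psi$ that maps the two sides of $H$ into $A$ and $B$. Put $G^+=G\cup\psi(H)$ and $U=\psi(V(H))$. All error terms are uniform in $\varphi$.

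**Lemma 6.** *Under (2), the total variation distance between the distributions of $G^+$ and $G$ is $o(1)$.*

The proof is a second moment calculation, given in the appendix. We also need to color the rest of the graph around the hidden copy. This is where the number of machines matters.

**Lemma 7.** *Assume (2), and let $r\in\{3,4,5\}$ and $d\le n^{(r-2)/3-\delta}$. Then a.a.s. every proper 3-coloring of $\psi(H)$ extends to a proper $r$-coloring of $G^+$.*

*Proof.* Call the vertices not in $U$ *outer*. We claim that a.a.s. $G$ has no edge inside $U$, and in addition:

- for $r=4$, no outer vertex has three neighbors in $U$;
- for $r=3$, no path of length 2 or 3 joins two vertices of $U$ through outer vertices.

For $r=5,4,3$ the expected number of violations is at most
$$h^2p,\qquad h^2p+h^3np^3,\qquad h^2(p+np^2+n^2p^3),$$
respectively. If $d\le2$, then $h=o(n^{1/3})$ and $p\le2/n$, so all three are $o(1)$. If $d>2$, then $h^3=o(n^\delta)$, and the bound on $d$ makes the relevant expression $O(h^3n^{-\delta})$. This proves the claim.

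For $r=5$, give color 4 to the outer vertices of $A$ and color 5 to those of $B$.

For $r=4$, give color 4 to the outer vertices of $A$. Each outer vertex of $B$ takes a color from $\{1,2,3\}$ that is missing from its at most two neighbors in $U$.

For $r=3$, give color 1 to the outer vertices of $A$ and color 2 to those of $B$. Each outer vertex has at most one neighbor in $U$. If that neighbor has the same color, recolor the outer vertex with 3. Two recolored vertices are not adjacent, as they would lie on a forbidden path of length 3. ∎

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$. By the sparsification lemma [15], it implies the same statement for our formulas, with $k$ in place of $N$ and another constant.

**Theorem 8.** *Fix $m\ge3$ and $\delta,\epsilon>0$, and let $d\ge1+n^{-1/3+\delta}$. No algorithm for $Qm|G=G_{n,n,p}|C_{\max}$ is a.a.s.*

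*(a) $O(P^{1/2-\epsilon})$-approximate, if $d\le n^{1/3-\delta}$ and NP ≠ RP;*

*(b) $O(P^{1/3-\epsilon})$-approximate, if $d\le n^{\tau-\delta}$ and NP ≠ RP;*

*(c) $O(P^{1/3-\epsilon})$-approximate, if $m\ge5$, $d=o(n)$ and rETH holds.*

*Proof.* We may assume that $\epsilon<1/3$ and that $1/\delta\ge10$ is an integer. Suppose that such an algorithm exists. Call a graph *good* if the algorithm meets its guarantee and its time bound on that graph for all requirements and speeds. We stop the algorithm if it exceeds the time bound.

For (a) and (b), given $\varphi$, take $n=k^{4/\delta}$ and sample $G^+$. Identify $H$ with its copy. By Lemma 6, $G^+$ is good with probability $1-o(1)$. On a good graph the guarantee covers all requirements, including those that depend on $\psi$. Let $K=n^{\lceil1/\epsilon\rceil}$ and
$$s_1=K^3,\qquad s_2=K^2,\qquad s_3=K,\qquad s_i=1\ \text{ for } i\ge4.$$

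(a) Give each $v\in U$ requirement $K^{3-\mu(v)}$, and every other job requirement 1. Then $P\le2nK^2$. A job $v\in U$ takes time at least 1 on any $M_i$ with $i>\mu(v)$. So, by Lemma 5, a schedule with $C_{\max}<1$ exists only if $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, then Lemmas 5 and 7, with $r=3$, a.a.s. give a schedule in which every job takes time at most $1/K$. On a good graph the algorithm then returns makespan
$$O\big((2nK^2)^{1/2-\epsilon}\big)\cdot 2n/K=O(n^{3/2}K^{-2\epsilon})=o(1).$$
Accepting exactly when it returns a schedule with $C_{\max}<1$ puts satisfiability in RP.

(b) Give each $v\in U$ requirement $K^{4-\mu(v)}$, and every other job requirement 1. Now $P\le2nK^3$, and a schedule with $C_{\max}<K$ exists only if $\varphi$ is satisfiable. If it is satisfiable, then Lemmas 5 and 7, with $r=\min\{m,5\}$, a.a.s. give a schedule in which every job takes time at most 1. On a good graph the algorithm returns makespan $O(n^{4/3}K^{1-3\epsilon})=o(K)$, and we conclude as before.

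(c) Fix a small rational $\gamma>0$ and take $n=2^{\lceil\gamma k\rceil}$. If $p(n)\le n^{-\delta}$, proceed as in (b), since (2) holds for large $k$.

Otherwise $p>n^{-1/10}$. Take $L=1$, so that $h=O(\ln n)$, and find an induced copy of $H$ in $G$ itself, as follows. Give the vertices of $H$ disjoint pools of $\lfloor n/h\rfloor$ candidates on the appropriate sides, and embed the vertices one at a time. The edges between the current pool and the earlier images have not been examined. So each candidate independently has the required adjacencies with probability at least $p^3(1-p)^h\ge n^{-3/10-o(1)}$, where we use $p=o(1)$. Hence a.a.s. every step succeeds. Every 3-coloring of this copy extends using colors 4 and 5, and we continue as in (b).

In both cases we decide satisfiability in time $n^{O(1)}=2^{O(\gamma k)}$, with the constant in the exponent independent of $\gamma$. For small $\gamma$ this contradicts rETH. ∎

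By part (a), the exponent in the $\sqrt P$-approximation of [1] cannot be improved even on random graphs of average degree 2. At higher densities it can be improved, and the following algorithm matches parts (b) and (c).

> **Algorithm 1.** Return a simple schedule of minimum cost, computed by Lemma 2.

**Theorem 9.** *Let $m\ge4$ and $d\ge22(n\ln n)^{1/3}$. Then Algorithm 1 is a.a.s. $(m^2P)^{1/3}$-approximate for $Qm|G=G_{n,n,p}|C_{\max}$.*

*Proof.* Assume the conclusion of Lemma 4 for $r=3$. Let $\sigma$ be an optimal schedule, with makespan $T$. It suffices to exhibit a simple schedule of cost at most $(m^2P)^{1/3}T$.

If $\sigma$ uses only $M_1,M_2,M_3$, then it is simple and costs at most $3T$. This is enough, as $m^2P\ge32$.

Otherwise the capacities $\kappa_i=s_iT$ satisfy $\kappa_4\ge1$. Consider three simple schedules.

- Put $A$ on $M_1$ and $B$ on $M_2$. The cost is at most $T\cdot P/\kappa_2$.
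- Keep the jobs that $\sigma$ puts on $M_1$, and split the rest by sides between $M_2$ and $M_3$. The rest has total requirement at most $(m-1)\kappa_2$, so the cost is at most $T\cdot m\kappa_2/\kappa_3$.
- Keep the jobs that $\sigma$ puts on $M_1$ and $M_2$, and split the rest by sides between $M_3$ and $M_4$. The rest has total requirement at most $(m-2)\kappa_3$, so the cost is at most $T\cdot m\kappa_3/\kappa_4$.

The product of the three bounds is $T^3m^2P/\kappa_4\le T^3m^2P$. So the smallest of them is at most $(m^2P)^{1/3}T$. ∎

## 5 Unrelated Machines

With three or four machines, Algorithm 1 gives a constant ratio just above the hard range.

**Theorem 10.** *Let $m\in\{3,4\}$ and $d\ge22n^\tau(\ln n)^{1/3}$. Then Algorithm 1 is a.a.s. $m$-approximate for $Rm|G=G_{n,n,p}|C_{\max}$.*

*Proof.* By Lemma 4, a.a.s. every schedule is simple. The returned makespan is then at most the cost of an optimal schedule, which is at most $mC^*_{\max}$. ∎

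Below the hard range we use the following result. The *excess* of a connected graph is its number of edges minus its number of vertices.

**Theorem 11** ([11, Theorems 1.5, 1.6 and 1.9]). *Let $d=1+\xi$, where $\xi=o(1)$ and $\xi^3n\to\infty$. Then a.a.s. the largest component of $G_{n,n,p}$ has excess $(4/3+o(1))\xi^3n$, and every other component has at most one cycle.*

**Theorem 12.** *If $d\le1+(\ln n/n)^{1/3}$, then $Rm|G=G_{n,n,p}|C_{\max}$ a.a.s. admits an FPTAS.*

*Proof.* By Theorem 11, at the largest allowed $d$ every component a.a.s. consists of a spanning tree and at most $2\ln n$ further edges. Subgraphs inherit this property, so it holds for smaller $d$ too.

Given a target $T$, round all processing times down to multiples of $\epsilon T/(2n)$. There are at most $(2n/\epsilon+1)^m$ rounded load vectors with all entries at most $T$.

In each component, enumerate the machines of one endpoint of every non-tree edge. There are at most $m^{2\ln n}=n^{O(1)}$ choices, and each leaves a list coloring problem on the tree. For every rooted subtree and every machine of its root, compute the set of attainable load vectors from those of its children. Finally, combine the components one at a time by adding load vectors.

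This takes time polynomial in the input size and $1/\epsilon$. Any schedule found has makespan at most $(1+\epsilon)T$, and one is found whenever $T\ge C^*_{\max}$. Binary search over the integers $T$ completes the scheme. ∎

For dense graphs we need only the property in Lemma 3. Under it, in any schedule each machine can be given a *home side* so that it receives fewer than $t$ jobs of the other side. Call those jobs *strays*. For constant $p$, guessing the strays directly takes time $n^{O(\ln n)}$. To get polynomial time, we order the jobs so that some initial segment contains a constant fraction of strays.

> **Algorithm 2.**
>
> *Input:* an instance, an integer $t$, a target $T$, and a rational $\epsilon\in(0,1]$.
>
> Try all choices of home sides and all proper assignments of at most $m/\epsilon$ jobs. From each, run the following search. Jobs not yet assigned are *free*.
>
> 1. For each free job $j$, let $M(j)$ consist of the machines $i$ whose home side contains $j$, which hold no neighbor of $j$, and for which $p_{i,j}\le\epsilon T$. If some $M(j)$ is empty, order the free jobs with this $j$ first and go to step 4.
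> 2. Test by linear programming whether the free jobs can be assigned fractionally within their sets $M(j)$, with all total loads at most $(1+\epsilon)T$. If so, take a vertex solution, put each split job on any machine of $M(j)$, and return the resulting schedule.
> 3. Otherwise let $f_i$ be the load of the jobs already assigned to $M_i$. By linear programming duality, compute $y\ge0$ with $\sum_iy_i=1$ and
> $$\sum_iy_if_i+\sum_{j\text{ free}}w_j>(1+\epsilon)T,\qquad\text{where } w_j=\min_{i\in M(j)}y_ip_{i,j}. \tag{3}$$
> Order the free jobs by nonincreasing $w_j$.
> 4. For every $q\ge1$ and every proper extension of the assignment to the first $q$ free jobs, recurse from step 1. Discard a branch if step 4 has assigned more than $2mt/\epsilon$ jobs along it in total.

**Theorem 13.** *Fix $m$ and $\epsilon$. On bipartite graphs in which no independent set has $t$ vertices on each side, Algorithm 2 with binary search on $T$ gives a $(1+(m+1)\epsilon)$-approximation on unrelated machines. Its running time is $2^{O(t)}$ times a polynomial in the input size. In particular, if $p=\Omega(1)$, then $Rm|G=G_{n,n,p}|C_{\max}$ a.a.s. admits a PTAS.*

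*Proof.* A returned assignment is proper: the free jobs placed on a machine all belong to its home side, and have no previously assigned neighbor there. The linear program has one equation per free job and $m$ load constraints, so a vertex solution splits at most $m$ jobs. Hence the returned makespan is at most $(1+(m+1)\epsilon)T$.

There are polynomially many initial choices. A search node at which step 4 has assigned $a$ jobs is determined by a composition of $a$ and a sequence of $a$ machines. So there are at most $(2m)^a$ such nodes. As $a\le2mt/\epsilon$, the time bound follows.

It remains to show that the algorithm succeeds whenever some schedule $\sigma$ has makespan at most $T$. Start from home sides for $\sigma$ and from its assignment of the jobs with $p_{\sigma(j),j}>\epsilon T$. There are at most $m/\epsilon$ such jobs. Consider any node of this search that agrees with $\sigma$ and does not return a schedule. We claim that, for some $q\ge1$, at least $\epsilon q/2$ of the first $q$ free jobs are strays.

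Every free job $j$ that is not a stray has $\sigma(j)\in M(j)$. So if step 1 finds an empty set, then $q=1$ works. Otherwise let $W$ and $W'$ be the sums of $w_j$ over the free strays and the other free jobs, respectively. Averaging the loads of $\sigma$ with the weights $y_i$ gives
$$\sum_iy_if_i+W'\le T.$$
Together with (3) this yields $W>\epsilon T\ge\epsilon W'$, and hence $W>\frac\epsilon2(W+W')$. A nonincreasing nonnegative sequence is a nonnegative combination of the indicators of its initial segments. If every initial segment had a fraction of strays below $\epsilon/2$, we would therefore get $W\le\frac\epsilon2(W+W')$. This proves the claim.

Follow the branch that always assigns such a segment according to $\sigma$. There are fewer than $mt$ strays, so step 4 assigns at most $2mt/\epsilon$ jobs on this branch. The branch is never discarded, and so it ends by returning a schedule.

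The last statement follows from Lemma 3, since $t=O(\ln n)$ when $p=\Omega(1)$. ∎

Finally, the inapproximability bound of [1] for unrelated machines persists throughout the hard range.

**Theorem 14.** *Fix $m\ge3$ and $b,\delta,\epsilon>0$, and let $d\ge1+n^{-1/3+\delta}$. Suppose that either $d\le n^{\tau-\delta}$ and NP ≠ RP, or $m\ge5$, $d=o(n)$ and rETH holds. Then no algorithm for $Rm|G=G_{n,n,p}|C_{\max}$ is a.a.s. $O(n^bp_{\max}^{1-\epsilon})$-approximate.*

*Proof.* Assume $\epsilon<1$. Construct the graph and the copy of $H$ as in Theorem 8(b) or (c), and let $K=n^{\lceil(b+2)/\epsilon\rceil}$. Set $p_{i,v}=K$ if $v$ is in the copy and $i>\mu(v)$, and set all other times to 1.

If $\varphi$ is unsatisfiable, every schedule has makespan at least $K$. If it is satisfiable, then a.a.s. $C^*_{\max}\le2n$ and the algorithm returns makespan $O(n^{b+1}K^{1-\epsilon})=o(K)$. The conclusion follows as in Theorem 8. ∎

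## 6 Open Problems

Our reductions choose the processing times after the graph is drawn. If the requirements and speeds are arbitrary but fixed before it is drawn, all our algorithms remain valid, while the lower bounds do not apply. We do not know whether uniform machines then admit a constant ratio for every $p$.

For three and four machines, the best constant in the range of Theorem 10 remains open when $p=o(1)$. It would be interesting to know whether a PTAS exists in part of that range. We have also located the lower end of the hard range, and for $m\le4$ its upper end, only up to factors $n^{\delta}$ in $d-1$ and $d$, respectively. Are the logarithmic terms in Theorems 10 and 12 the true limits of polynomial time?

## Appendix

### Proof of Lemma 4 for three colors

Put $\lambda=d^3/n=np^2d=10^4\ln n$. Then $1/p=d^2/\lambda$ and $2t\le8\ln n/p=d^2/1250$. Let
$$z_0=\lfloor1/(pd)\rfloor=\lfloor d/\lambda\rfloor,$$
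which tends to infinity. We use the inequality $1-(1-p)^a\ge\frac12\min\{1,ap\}$. We also use the Chernoff bound: a binomial variable with mean at least $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

A.a.s. the following two properties hold for all nonempty sets $Z$ contained in one side. Write $z=|Z|$.

**(i)** *If $z\le1/p$, then $dz/4\le|N(Z)|\le2dz$.*

The variable $|N(Z)|$ is binomial with mean at least $dz/2$, and $2\sum_{z\ge1}n^ze^{-dz/16}=o(1)$. This gives the lower bound. The upper bound holds because a.a.s. all degrees are at most $2d$.

**(ii)** *Let $z\le z_0$, and let $X$ be a set on the other side with $1\le|X|\le1/p$. If $Y=N(Z)\setminus X$ has at least $dz/8$ vertices, then at least $z\lambda/128$ vertices outside $Z$ have neighbors in both $X$ and $Y$.*

Fix $Z$ and $X$, write $x=|X|$, and expose the edges at $Z$. This determines $Y$. If $|Y|\ge dz/8$, each of the at least $n/2$ other vertices on the side of $Z$ independently has neighbors in both sets with probability at least $(xp/2)(dzp/16)$. The expected number of such vertices is at least $xz\lambda/64$. So the failure probability is at most $e^{-xz\lambda/512}\le n^{-19xz}$. Finally, $2\sum_{x,z\ge1}n^{x+z-19xz}=o(1)$.

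Now suppose that a proper 3-coloring satisfying (1) has three mixed colors. Choose $Z\subseteq B_1$ with $z=\min\{|B_1|,z_0\}\ge1$. Then $N(Z)\subseteq A_2\cup A_3$. By symmetry, assume that at least half of $N(Z)$ lies in $A_3$.

Let $X=N(Z)\cap A_2$ if this set is nonempty. Otherwise let $X$ consist of one vertex of $A_2$. By (i), $|X|\le dz\le1/p$, and the set $Y=N(Z)\setminus X\subseteq A_3$ has at least $dz/8$ vertices. Every vertex with neighbors in both $X$ and $Y$ has color 1, so (ii) gives
$$|B_1|\ge z+z\lambda/128.$$
In particular $|B_1|>z$. Hence $z=z_0$, and $|B_1|\ge d/200$ for large $n$. Apply (i) to $\lceil d/200\rceil\le1/p$ vertices of $B_1$. We obtain
$$|A_2|+|A_3|\ge d^2/800>2t,$$
which contradicts (1). ∎

### Proof of Lemma 6

By (2), $k^2L^3=o(n)$. Since $L\ge1/\eta$, also $h/n=o(\eta)$. Hence, for large $n$,
$$D:=(n-h)p\ge(1+\eta)(1-o(\eta))\ge e^{\eta/2}.$$

*Reduction to connected subgraphs.* Given $\psi$, the graph $G^+$ is distributed as $G$ conditioned on containing $\psi(H)$. So the likelihood ratio of $G^+$ with respect to $G$ is
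$$\Lambda(G)=p^{-|E(H)|}\Pr_\psi[\psi(H)\subseteq G].$$
The total variation distance is $\frac12\mathbb E|\Lambda-1|\le\frac12\sqrt{\mathbb E\Lambda^2-1}$. With $\psi'$ an independent copy of $\psi$,
$$\mathbb E\Lambda^2=\mathbb E\,p^{-|\psi(E(H))\cap\psi'(E(H))|}\le\sum_{S\subseteq E(H)}p^{-|S|}\Pr[\psi(S)\subseteq\psi'(E(H))].$$
Regard $S$ as a graph without isolated vertices. Let $v(S)$ be its number of vertices, and let $\mathrm{emb}(S)$ be its number of injective homomorphisms into $H$. The probability in the sum is at most $\mathrm{emb}(S)(n-h)^{-v(S)}$. Moreover, $\mathrm{emb}(S)$ is at most the product of the corresponding numbers for its components. Therefore
$$\mathbb E\Lambda^2\le\prod_F(1+\omega(F))\le\exp\Big(\sum_F\omega(F)\Big),\qquad \omega(F)=\mathrm{emb}(F)\,(n-h)^{f-v(F)}D^{-f}.$$
Here $F$ ranges over the connected subgraphs of $H$, and $f\ge1$ is the number of edges of $F$. It suffices to prove that $\sum_F\omega(F)=o(1)$.

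*The structure of $H$.* On each literal path, the $2L$ vertices $u_2,\dots,u_{\ell-2}$ have degree 2. Call them a *stretch*. Deleting all stretches leaves $k$ trees of bounded size, called *hubs*. Each hub is adjacent to at most three stretches.

A connected subgraph meeting $a$ hubs contains at least $a-1$ whole stretches. So $F$, and every embedded image of $F$, contains $O(1+f/L)$ vertices that have degree 3 in $H$.

Fix the image of one vertex of $F$, and build an embedding along a spanning tree of $F$. Choices arise only at the first vertex and at images of degree 3, with at most six options each time. Thus
$$F\text{ has at most }2^{O(1+f/L)}\text{ embeddings with a prescribed image of one vertex.} \tag{4}$$

*Subgraphs with $f<L$.* Every cycle of $H$ contains a whole stretch, so such an $F$ is a tree and $\omega(F)\le\mathrm{emb}(F)/(n-h)$. By (4), there are $O(hL)$ such paths, and each has $O(h)$ embeddings.

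Any other such tree has a vertex of degree 3. It is determined by a hub, its edges in that hub, and how far it enters each of at most three stretches. So there are $O(kL^3)$ of these trees. Each has $O(k)$ embeddings by (4), because its vertex of degree 3 must be mapped into a hub. The total contribution is
$$O\big((h^2L+k^2L^3)/n\big)=O(k^2L^3/n)=o(1).$$

*Subgraphs with $f\ge L$.* Cut $F$ at the vertices that have degree 3 in $H$. This gives $O(f/L)$ pieces, each determined by its first directed edge and its length. So there are $n^{O(f/L)}$ connected subgraphs with $f$ edges. Each has $n^{O(f/L)}$ embeddings by (4), and counting degrees gives $f-v(F)=O(f/L)$.

Since $(\ln n)/L\le\eta/\ln n$, for large $n$ these subgraphs contribute at most
$$n^{O(f/L)}e^{-\eta f/2}\le e^{-\eta f/4}\le e^{-(\ln n)^2/4}.$$
There are at most $3h/2\le n$ possible values of $f$, so the total is again $o(1)$. ∎
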